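\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vex}[1]{#1_{\text{vex}}}
\newcommand{\ave}[1]{#1_{\text{ave}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Functions whose convex envelopes follow rays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barrera, Moreno and Mu\~noz obtained closed-form convex envelopes by interpolating a function along the rays from one point. We ask which functions can be convexified in this way on every box, if finitely many points depending on the box are allowed. We answer this for analytic functions whose Hessian is nonsingular, indefinite, and positive definite on the coordinate hyperplanes. In the plane there are five explicit families, and six points always suffice. In higher dimension there is no such function, and the construction accounts for the segments between two facets exactly when the graph is a quadric. We deduce which bivariate functions have piecewise rational envelopes: among indefinite functions, and up to affine changes, only $xy$, $x/y$ and $(x^2-1)/y$ have them on all triangles. We also obtain the concave envelope of the reliability function $xy/(x+y-xy)$ on boxes with positive lower bounds.
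\end{abstract}
\maketitle

\section{Introduction}

The convex envelope $\vex f$ of a function $f$ on a polytope $P$ is its largest convex underestimator on $P$. Barrera, Moreno and Mu\~noz \cite{BMM} found a particularly simple way to compute it. If $f$ is $C^1$, concave on the rays from the origin and convex on the facets of $P$, then linear interpolation along those rays gives $\vex f$, provided that the interpolant is positively homogeneous. One can interpolate in the same way from any other point, including a point at infinity.

\begin{definition}
Let $c\in\RR\mathbb{P}^n$ and let $u\neq c$ be an interior point of $P$. The line through $c$ and $u$ meets the boundary of $P$ in two points $u^\pm$. Writing $u=\lambda u^-+(1-\lambda)u^+$, we set
\[ g_c(u)=\lambda f(u^-)+(1-\lambda)f(u^+). \]
If $c$ is interior to $P$, we set $g_c(c)=f(c)$.
\end{definition}

\begin{example}\label{ex:R}
The motivating function of \cite{BMM} is $R(x,y)=xy/(x+y-xy)$, which describes series reductions in network reliability. Its concave envelope on $[0,u_x]\times[0,u_y]\subseteq[0,1]^2$ is $g_0$. Once branching makes the lower bounds positive, the homogeneity hypothesis fails. We will see that the origin then splits into six explicit points $c$, and that the concave envelope is the maximum of the six functions $g_c$.
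\end{example}

A branch-and-bound method needs envelopes on every box that it creates. Since always $g_c\geq\vex f$, it is natural to ask: \emph{for which functions does every box $P$ admit a finite set $\CC$ with}
\begin{equation}\label{eq:min}
\vex f=\min_{c\in\CC}g_c\quad\text{in the interior of }P\,?
\end{equation}
We study this through a weaker, geometric property.

\begin{definition}
The \emph{contact set} of an affine function $\ell\leq f$ on $P$ is $\{u\in P: f(u)=\ell(u)\}$. A \emph{chord} is a segment $[v,w]$ such that $\{v,w\}$ is a contact set and $v,w$ lie in the relative interiors of two different facets. We call $f$ \emph{radial on $P$} if there is a finite set $\CC\subset\RR\mathbb{P}^n$ that meets the line of every chord.
\end{definition}

If $\{v,w\}$ is a contact set, $u\neq c$ is an interior point of $P$ on $[v,w]$, and $g_c(u)=\vex f(u)$, then $\{u^-,u^+\}=\{v,w\}$. Hence \eqref{eq:min} implies that $f$ is radial on $P$.

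We classify the radial functions among the nondegenerate analytic functions that are convex on the facets of all boxes but are not convex. In the plane, being radial on every box turns out to be equivalent to \eqref{eq:min}, and the solutions include all biquadratic polynomials and all ratios of bilinear functions in this class. In higher dimension only quadrics are radial. We also show that, in the plane, rays are the only source of rational formulas for these envelopes. The classification therefore limits what any method can achieve with such formulas.

\section{Literature review}

The functions that we consider on boxes are the nondegenerate members of the class of indefinite $(n-1)$-convex functions of Jach, Michaels and Weismantel \cite{JMW}. They reduce the evaluation of the envelope to a lower-dimensional optimization problem over segments, and work out several bivariate cases. The description of contact sets at the start of the proof of Theorem~\ref{thm:plane} is essentially theirs. Functions that are concave in a coordinate require other methods \cite{Tardella,TS}.

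For bivariate indefinite functions on polygons, Locatelli and Schoen \cite{LS} evaluate the envelope by a small convex program. Locatelli \cite{Loc16,Loc18} describes it by a polyhedral subdivision, with pieces that in general are only implicitly defined. For $xy$ and $x/y$ the pieces are explicit and rational \cite{Loc16}, which extends earlier results on special polygons \cite{SA,Benson,Linderoth}. Monomials on boxes are treated in \cite{Loc18}. Recent work covers $xy$ on nonconvex polygons \cite{GKKK} and piecewise linear-quadratic functions \cite{KL}, and projective maps are used in \cite{HLT} to pass between polynomial and fractional terms. For the function of Example~\ref{ex:R}, the authors of \cite{BMMR} report that no explicit envelope is known, and give the one for zero lower bounds.

These works start from a function and compute its envelope. We know of no earlier classification of the functions whose envelopes have a prescribed form of this kind. We claim no novelty for the envelopes of familiar members of our list, such as quadratics, monomials or $e^{xy}$.

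It is classical that two plane sections of a quadric lie on common cones; see \cite{BGPRT} for its use in optimization. Lemma~\ref{lem:quadric} is a version of this fact. Many characterizations of quadrics assume that certain sections are quadrics \cite{Soltan}, whereas we assume nothing about the shape of the sections. Our tools come from affine differential geometry \cite{NS,VLS}.

\section{Classification of radial functions}

Throughout, $f$ is real analytic on a connected open set $U\subseteq\RR^n$, $n\geq2$, and $H$ is its Hessian. Polytopes are full-dimensional and contained in $U$. We use the standard fact that each interior point of $P$ lies in the convex hull of the contact set of some $\ell$, and that $\vex f=\ell$ on this hull.

\begin{definition}
We call $f$ \emph{admissible} if, everywhere in $U$, $\det H<0$ and $H$ is positive definite on each hyperplane $\Pi_i=\{d:d_i=0\}$.
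\end{definition}

A \emph{bilinear} function is a linear combination of $1,x,y,xy$.

\begin{theorem}\label{thm:plane}
Let $n=2$ and let $f$ be admissible. Suppose that $f$ is radial on every box. Then, after adding an affine function and possibly exchanging $x$ and $y$, $f$ has one of the following forms on some nonempty open set:
\begin{enumerate}
\item[(a)] $\pm\sqrt{Q(x,y)}$, with $Q$ a polynomial of degree at most two;
\item[(b)] $\sum_{i,j=0}^2c_{ij}x^iy^j$;
\item[(c)] $q_1(x)+q_2(x)/(y-y_0)$, with $q_1,q_2$ polynomials of degree at most two;
\item[(d)] $L_1/L_2$, with $L_1,L_2$ bilinear;
\item[(e)] $bL^m$ $(m\in\RR)$, $be^L$ or $b\log L$ with $L$ bilinear, or $bL\log L+b'xy$ with $L$ affine, where $b,b'$ are constants and, in all four cases, $L_xL_yf_{xy}>0$.
\end{enumerate}
Conversely, if $f$ has one of these forms on a box $P$, then \eqref{eq:min} holds with $|\CC|\leq6$.
\end{theorem}

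\begin{theorem}\label{thm:high}
Let $n\geq3$ and let $f$ be admissible. Then $f$ is radial on every box if and only if its graph lies in a quadric. Even then, \eqref{eq:min} fails on some box.
\end{theorem}

\begin{theorem}\label{thm:polygon}
Let $n=2$ and $\det H<0$. Then $f$ is radial on every triangle if and only if its graph lies in a quadric, and in that case it is radial on every polygon.
\end{theorem}

\begin{remark}
The formula in Theorem~\ref{thm:plane} determines $f$ on all of $U$ by analytic continuation. The sign condition in (e) cannot be omitted; see Example~\ref{ex:sign}.
\end{remark}

We first turn radiality into affine equivalences between the conjugates of the sections of $f$. In the plane we then compare affine curvatures. In higher dimension we compose the equivalences around a corner, which produces a symmetry.

\subsection{Chords between two facets}

Let $f$ be admissible. The matrix $G=H^{-1}$ has signature $(n-1,1)$ and negative diagonal, and these two properties characterize admissibility. After reflecting some coordinates, all the vectors $Ge_i$ lie in the same component of $\{d:d^\intercal Hd<0\}$. We assume this from now on. The reverse Cauchy--Schwarz inequality then shows that all entries of $G$ are negative, and that
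\begin{equation}\label{eq:sign}
d\neq0,\ d^\intercal Hd\leq0\quad\Longrightarrow\quad\text{all $d_i$ are positive or all are negative.}
\end{equation}
For $n=2$ the normalization means $f_{xy}<0$.

We write $p^i$ for a vector $p$ without its $i$th coordinate, and $p(o)=\nabla f(o)$. The map $o\mapsto p(o)$ is a local diffeomorphism. Let $F_i(p^i,t)$ be the local Legendre conjugate of the restriction of $f$ to $\{x_i=t\}$. It is analytic, and strongly convex in $p^i$. The affine function $p^\intercal x-r$ is tangent to that restriction exactly when
\begin{equation}\label{eq:tangent}
r=F_i(p^i,t)+tp_i.
\end{equation}
Let $\Gamma_i(o)$ be the germ of the graph of $F_i(\cdot,o_i)$ at the point above $p^i(o)$.

\begin{lemma}\label{lem:flat}
Let $\ell=p^\intercal x-r$, $v$ and $w$ depend analytically on a parameter in a connected open set. Suppose that $\ell$ is tangent, at $v$ and $w$, to the restrictions of $f$ to two fixed hyperplanes. Suppose also that, for a nonempty open set of parameters, $[v,w]$ is a chord of a fixed polytope on which $f$ is radial. Then $c_0r-c^\intercal p$ is constant for some $(c_0,c)\neq0$.
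\end{lemma}
\begin{proof}
Differentiating $f(v)=p^\intercal v-r$ and using tangency gives $dr=v^\intercal dp$. Likewise $dr=w^\intercal dp$. Hence $c_0\,dr=c^\intercal dp$ for each point $[c_0:c]$ on the line $vw$. If finitely many closed sets cover an open set, one of them has interior, so one point of $\CC$ lies on this line for an open set of parameters. Analyticity finishes the proof.
\end{proof}

We will use radiality only through this lemma. Note that $f-\ell$ has no interior local minimum, so $\ell\leq f$ need only be checked on the facets, and contact sets lie in the boundary.

\begin{lemma}\label{lem:opposite}
Let $f$ be admissible and radial on every box. For $(p^i,t)$ near $(p^i(o),o_i)$,
\[ F_i(p^i,t)=\alpha(t)F_i(p^i,o_i)+\beta(t)^\intercal p^i+\gamma(t), \]
with $\alpha>0$, $\beta$ and $\gamma$ analytic. Equivalently, if $f_0$ is the restriction of $f$ to $\{x_i=o_i\}$, then near $o$
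\begin{equation}\label{eq:homothety}
f(x)=\alpha(x_i)\,f_0\Big(\frac{x^i-\beta(x_i)}{\alpha(x_i)}\Big)-\gamma(x_i).
\end{equation}
In particular, if $o',o''$ are near $o$ and $p^i(o')=p^i(o'')$, then an affine isomorphism preserving $p^i$ maps $\Gamma_i(o')$ to $\Gamma_i(o'')$.
\end{lemma}
\begin{proof}
Put $a=o_i$ and fix a small $(n-1)$-dimensional box $B$ centered at $o^i$. For $t\neq a$, let $P$ be the box with base $B$ between the levels $x_i=a$ and $x_i=t$. Given $p^i$, equation \eqref{eq:tangent} at both levels determines $p_i$ and $r$, with
\[ (t-a)p_i=F_i(p^i,a)-F_i(p^i,t). \]
On each of these two facets, $f-\ell$ is nonnegative with a single zero. As $t\to a$ and $p^i\to p^i(o)$, the values of $f-\ell$ on the other facets approach uniformly those of $f_0$ minus its tangent at $o^i$. The latter function is positive on $\partial B$. So we obtain chords, and Lemma~\ref{lem:flat} gives
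\[ (c_0t-c_i)F_i(p^i,a)-(c_0a-c_i)F_i(p^i,t)=(t-a)\,(c^i)^\intercal p^i+\text{const}. \]
The two coefficients on the left cannot both vanish, since then $(c_0,c)=0$. By strong convexity they are nonzero and have the same sign. The functions $\alpha,\beta,\gamma$ are analytic because they can be read off from derivatives at $p^i(o)$.
\end{proof}

We say that $f$ is \emph{normalized at $o$} if $o=0$, $f(0)=0$ and $\nabla f(0)=0$. This is achieved by a translation and the subtraction of an affine function. It changes each $\Gamma_i(o)$ by an affine map of determinant one that sends $p^i$ to $p^i-p^i(o)$. We then identify the tangent space $\{r=0\}$ of $\Gamma_i(o)$ with $\Pi_i$ through $p^i=(Hd)^i$.

\begin{lemma}\label{lem:adjacent}
Let $f$ be admissible and radial on every box (or, if $n=2$, on every triangle). For $i\neq j$ there is an affine isomorphism $\Theta_{ij}$ that maps $\Gamma_i(o)$ to $\Gamma_j(o)$ and preserves $p_k$ for all $k\neq i,j$.

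If $f$ is normalized at $o$, then $\Theta_{ij}$ is linear and preserves $r$. It induces an $H$-isometry $\Pi_i\to\Pi_j$ that fixes $\Pi_i\cap\Pi_j$ pointwise and maps $\{d_j<0\}$ to $\{d_i>0\}$.
\end{lemma}
\begin{proof}
Normalize $f$, write $F_i=F_i(\cdot,0)$, and let $p'=(p_k)_{k\neq i,j}$. Let $v\in\Pi_i$ and $w\in\Pi_j$ be the points of tangency belonging to $p^i$ and $p^j$. Since $\partial F_i/\partial p_j=v_j$, the minimum of $F_i$ over $p_j$ is attained where $v_j=0$. It equals the conjugate $F_{ij}(p')$ of the restriction of $f$ to $\Pi_i\cap\Pi_j$. The minimum is nondegenerate, so
\[ F_i=F_{ij}+s_i^2,\qquad\text{and similarly}\qquad F_j=F_{ij}+s_j^2. \]
Here $(s_i,p')$ and $(s_j,p')$ are analytic coordinates on $\Gamma_i(o)$ and $\Gamma_j(o)$, and $s_i,s_j$ have the signs of $v_j,w_i$. Setting $s_j=s$, $s_i=-s$ and $r=F_{ij}+s^2$ defines an analytic family of common tangents $\ell$, parametrized by $(s,p')$.

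By \eqref{eq:sign}, $H$ is positive on the nonzero vectors of the wedge $W=\{x_i\geq0\geq x_j\}$. Take a box (or triangle) $P\subset W$ that coincides with $W$ near $0$ and is so small that $f>0$ on $P\setminus\{0\}$. For small $(s,p')$, the function $f-\ell$ is positive on the facets that avoid $0$. On the other two facets it is nonnegative and can vanish only at $v$ and $w$. Thus $[v,w]$ is a chord when $s>0$.

By Lemma~\ref{lem:flat}, the whole family lies in a hyperplane $c_0r=c^\intercal p$. Neither germ lies in a hyperplane, so $c_ic_j\neq0$. Hence both $(p^i,r)$ and $(p^j,r)$ are linear coordinates on this hyperplane, and we let $\Theta_{ij}$ be the change of coordinates. On both germs $r=\frac12d^\intercal Hd$ to second order, so the induced map is an isometry. It preserves $p_k=e_k^\intercal Hd$, and therefore fixes $e_k$, for $k\neq i,j$. The last assertion follows from $s_j=-s_i$.
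\end{proof}

\begin{lemma}\label{lem:quadric}
If $H$ is nonsingular and the graph of $f$ lies in a quadric, then $f$ is radial on every polytope.
\end{lemma}
\begin{proof}
In homogeneous coordinates, the quadric is the null cone of a symmetric bilinear form $\langle\cdot,\cdot\rangle$, which is nondegenerate because $H$ is. Let $N_1^\perp$ and $N_2^\perp$ be the vertical hyperplanes over two facets. Consider a chord between these facets, and let $X,Y$ be the points of the graph over its ends. Tangency says that the graph of $\ell$ is the orthogonal complement of a vector
\[ a_1X+b_1N_1=a_2Y+b_2N_2, \]
where $a_1a_2\neq0$ because this graph is not vertical. If $\langle N_1,N_1\rangle=0$, then the line through $X$ and $N_1$ lies in the quadric, in $N_1^\perp$ and in the graph of $\ell$. The contact set would then contain a segment. So $\langle N_1,N_1\rangle\neq0$, and taking the square of each side gives
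\[ b_1^2\langle N_1,N_1\rangle=b_2^2\langle N_2,N_2\rangle. \]
This leaves at most two possibilities for the projective point $a_1X-a_2Y=b_2N_2-b_1N_1$. Its vertical projection lies on the line of the chord.
\end{proof}

\subsection{Boxes in the plane}

Let $f(x,y)$ be admissible and radial on every box. We work in a small rectangle, which we shrink when needed. A tilde marks the quantity obtained by exchanging the roles of $x$ and $y$.

Put $A=f_{xx}$ and $\omega=A^{-1/3}$. The curve $\Gamma_2$ is parametrized by $x\mapsto(f_x,xf_x-f)$, with velocity $A\cdot(1,x)$. Its equiaffine arclength is $d\sigma=\omega^{-2}dx$. Differentiating the tangent $(1,x)/\omega$ twice with respect to $\sigma$ multiplies it by $-\kappa$, where
\[ \kappa=\omega^3\omega_{xx} \]
is the equiaffine curvature. An affine map of determinant $\theta$ multiplies $\kappa$ by $|\theta|^{-2/3}$ and $d\kappa/d\sigma$ by $\theta^{-1}$. The map $\Theta_{21}$ of Lemma~\ref{lem:adjacent} has $\theta=-(\tilde A/A)^{1/2}$. Therefore
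\begin{equation}\label{eq:K}
K:=A^{1/3}\kappa=\tilde A^{1/3}\tilde\kappa,\qquad A^{-1/6}\kappa_x=-\tilde A^{-1/6}\tilde\kappa_y .
\end{equation}

By Lemma~\ref{lem:opposite}, $f=\alpha(y)f_0(X)-\gamma(y)$ with $X=(x-\beta(y))/\alpha(y)$. The function $V=\beta'+\alpha'X$ is affine in $x$, and $f_{xy}=-VA$. We say that a function $\rho$ has \emph{weight one} if $\rho=\alpha(y)\rho_0(X)$ for some $\rho_0$. In that case
\begin{equation}\label{eq:weight}
\rho_y=V_x\rho-V\rho_x,\qquad\rho_{xy}=-V\rho_{xx}.
\end{equation}
Since $A=f_0''(X)/\alpha$, both $1/K$ and $\kappa/\kappa_x$ have weight one wherever they are defined.

\begin{lemma}\label{lem:conic}
If $\kappa_x\equiv0$, then $f$ has one of the forms \textup{(a)--(d)}.
\end{lemma}
\begin{proof}
By \eqref{eq:K}, also $\tilde\kappa_y\equiv0$. Suppose first that $K\neq0$, and put $\rho=1/K=\omega/\kappa$. Then $\rho_{xx}=\omega_{xx}/\kappa=f_{xx}$. Likewise $\rho_{yy}=f_{yy}$, and $\rho_{xy}=f_{xy}$ by \eqref{eq:weight}. So $f-\rho$ is affine. Next, $(\omega^2)_{xxx}=2\kappa_x/\omega^2=0$. Thus $(\rho^2)_{xx}=(\rho_0^2)''(X)$ does not depend on $x$, and is therefore constant. The same holds for $(\rho^2)_{yy}$. Hence $\rho^2$ is a polynomial of degree at most two, which is (a).

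Suppose now that $K\equiv0$. Then $(f_0'')^{-1/3}$ is affine, so $f_0$ is either a quadratic polynomial or a linear function plus a M\"obius function. We use \eqref{eq:homothety} in both directions and subtract a linear function from $f$. Then, in each variable separately, $f$ is either always quadratic or always M\"obius.

If $f$ is quadratic in both variables, we have (b). In the mixed case, say $f$ is quadratic in $x$ and $f=q_1(x)+q_2(x)/(y-y_0(x))$ with $q_2\neq0$. Lagrange interpolation at three values of $x$ shows that $y_0(x)$ takes at most three values. So it is constant, and we have (c). If $f$ is M\"obius in both variables, invariance of the cross-ratio expresses $f$ rationally through $x$ and three functions $f(x_k,y)$. So $f$ is rational. Specializing either variable generically shows that its reduced numerator and denominator have degree at most one in each variable. This is (d).
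\end{proof}

\begin{lemma}\label{lem:nonconic}
If $\kappa_x\not\equiv0$, then $f$ has the form \textup{(e)}.
\end{lemma}
\begin{proof}
We work where $\kappa\kappa_x\neq0$ and define
\[ \xi=-2\kappa/\kappa_x,\qquad\rho=\xi^2A,\qquad T=\xi/\tilde\xi . \]
Both $\xi$ and $\rho$ have weight one. By \eqref{eq:K}, $\xi A^{1/2}=-\tilde\xi\tilde A^{1/2}$. Therefore
\begin{equation}\label{eq:T}
\tilde\rho=\rho,\qquad f_{yy}=T^2A,\qquad Tf_{xy}>0.
\end{equation}

\emph{Step 1: $\xi$ is a polynomial of degree at most two in $x$.}
The number $J=4\kappa^3/(d\kappa/d\sigma)^2=\kappa\xi^2/\omega^4$ is an affine invariant of $\Gamma_2(o)$. By Lemma~\ref{lem:opposite} it depends only on $f_x(o)$. By Lemma~\ref{lem:adjacent} it equals $\tilde J$, which depends only on $f_y(o)$. As $(f_x,f_y)$ are local coordinates, $J$ is constant.

The logarithmic derivative of $\kappa=J\omega^4/\xi^2$ gives $\omega_x/\omega=(\xi_x-1)/(2\xi)$. Substituting this into $\omega_{xx}/\omega=J/\xi^2$ gives
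\begin{equation}\label{eq:Delta}
\xi_x^2-2\xi\xi_{xx}=\Delta,\qquad\Delta:=1-4J.
\end{equation}
Differentiating, we get $\xi_{xxx}=0$. With $k=(9-\Delta)/4$, we also obtain
\begin{equation}\label{eq:rho}
\frac{\rho_x}{\rho}=\frac{\xi_x+3}{2\xi},\qquad\frac{\rho_y}{\rho}=\frac{\tilde\xi_y+3}{2\tilde\xi},\qquad\nabla^2\rho=k\nabla^2f.
\end{equation}
In the last identity, the diagonal entries follow from the first two identities and \eqref{eq:Delta}, and the mixed entry from \eqref{eq:weight}.

\emph{Step 2: $T$ is affine in $x$.}
Substitute $\tilde\xi=\xi/T$ in the second identity of \eqref{eq:rho}, and use \eqref{eq:weight} for $\rho_y$ and $\xi_y$. The result is
\begin{equation}\label{eq:key}
3T(T+V)=\xi\,(T_y+V_xT).
\end{equation}
Define
\[ S=(T^2-V^2)A=\frac{\det H}{A},\qquad M=\frac{T^2-V^2}{\xi}=\frac{S\xi}{\rho},\qquad E=V_y+VV_x . \]
Then $M\neq0$, and $E$ is affine in $x$. The identities $A_y=-(VA)_x$ and $(T^2A)_x=-(VA)_y$ give $S_x=-EA$. Differentiating the first identity of \eqref{eq:weight} in $y$ gives $\rho_{yy}=E_x\rho-E\rho_x+V^2\rho_{xx}$, that is,
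\begin{equation}\label{eq:S}
kS=E_x\rho-E\rho_x.
\end{equation}
We claim that $M$ is affine in $x$. If $k\neq0$, then $kM=\xi E_x-E(\xi_x+3)/2$, and the terms in $x^2$ cancel. If $k=0$, then $E/\rho$ is independent of $x$ by \eqref{eq:S}. The function $\lambda=\xi/\rho$ satisfies $\lambda_x=(\xi_x-3)/(2\rho)$ and $\lambda_{xx}=k/(\xi\rho)=0$. Since $M=S\lambda$,
\[ \lambda M_{xx}=(\lambda^2S_x)_x=-(E/\rho)_x=0. \]
This proves the claim.

Thus $T^2=V^2+M\xi$ is a polynomial in $x$ of degree at most three. Dividing \eqref{eq:key} by $T$ and writing $T_y/T=(T^2)_y/(2T^2)$ shows that $T$ is rational in $x$. So $T$ is a polynomial in $x$ of degree at most one. From now on we regard \eqref{eq:key} and
\begin{equation}\label{eq:factor}
(T+V)(T-V)=M\xi
\end{equation}
as identities between polynomials in $x$. A real root of $\xi$ has the form $x_0(y)=\beta+\alpha X_0$ with $X_0$ constant, so $x_0'=V(x_0,y)$.

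\emph{Step 3: $\xi_x$ and $\tilde\xi_y$ are equal to the same constant.}
Suppose that $\xi$ has degree two. By \eqref{eq:factor}, $M$ is independent of $x$, and both $T\pm V$ have degree one. With $N=T_y+V_xT$, equations \eqref{eq:key} and \eqref{eq:factor} give $3MT=(T-V)N$. Hence $N$ is nonzero and independent of $x$, and $T$ and $V$ both vanish at the root $x_0$ of $T-V$. This is a root of $\xi$, so $x_0'=0$. Differentiating $T(x_0,y)=0$ now gives $N(x_0,y)=0$, a contradiction.

So $\xi_x$ is a constant $\delta$, and by symmetry $\tilde\xi_y$ is constant too. Both have square $\Delta$. Suppose that $\tilde\xi_y=-\delta\neq0$. By \eqref{eq:weight} and \eqref{eq:key},
\[ -\delta T=T\tilde\xi_y=\xi_y-\xi T_y/T=2V_x\xi-\delta V-3(T+V). \]
At the root $x_0$ of $\xi$, equations \eqref{eq:key} and \eqref{eq:factor} force $T+V=0$. The last display then forces $T=V=0$ there, so $x_0$ is constant. By symmetry, so is the root of $\tilde\xi$. After a translation,
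\[ \xi=\delta x,\qquad\tilde\xi=-\delta y,\qquad T=-x/y,\qquad T+V=\nu(y)x, \]
where $\nu\neq0$ by \eqref{eq:factor}. Now \eqref{eq:key} reads $3\nu=\delta\nu$, so $\delta=3$. The same argument with $x$ and $y$ exchanged gives $-\delta=3$, which is absurd.

\emph{Step 4: integration.}
We have $\xi_x=\tilde\xi_y=\delta$ and $k=(9-\delta^2)/4$, and we use \eqref{eq:rho}.
\begin{itemize}
\item If $\delta\neq0,\pm3$, put $m=(\delta+3)/(2\delta)$ and $L=\rho^{1/m}$. Then $L_x/L=\xi_x/\xi$ and $L_y/L=\tilde\xi_y/\tilde\xi$. So $L$ is bilinear, and $f-L^m/k$ is affine.
\item If $\delta=0$, then $L=\log\rho$ is bilinear, and $f-e^L/k$ is affine.
\item If $\delta=3$, then $L=\rho$ is affine, $f_{xx}=L_x^2/(9L)$ and $f_{yy}=L_y^2/(9L)$. So $f-\frac19L\log L$ is bilinear.
\item If $\delta=-3$, then $\rho$ is constant, and \eqref{eq:weight} gives $V_x=0$ and $\xi_y=3V$. Hence $f_x-\rho/(3\xi)$ has zero gradient, and by symmetry so does $f_y-\rho/(3\tilde\xi)$. Subtract a linear function so that both vanish, and put $L=e^{-9f/\rho}$. Again $L_x/L=\xi_x/\xi$ and $L_y/L=\tilde\xi_y/\tilde\xi$, so $L$ is bilinear.
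\end{itemize}
In all cases $\xi L_x=\tilde\xi L_y\neq0$. Thus $T=L_y/L_x$, and \eqref{eq:T} gives the sign condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
The list is invariant under reflections of the coordinates, so Lemmas~\ref{lem:conic} and \ref{lem:nonconic} prove the first part.

For the converse, assume $f_{xy}<0$ on $P$. A contact set lies in the boundary and has at most one point on each edge. It cannot contain the ends $v,w$ of a segment of negative slope, because then $f(v\wedge w)+f(v\vee w)<f(v)+f(w)$ for the coordinatewise minimum and maximum. So it has at most one point on the union of the left and bottom edges, and at most one on the union of the other two. Each interior point $u$ therefore lies on a segment whose ends form a contact set, and $\vex f(u)=g_c(u)$ for every $c\neq u$ on its line. This segment ends at the lower left or upper right vertex, or it is a chord for one of four pairs of edges.

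It remains to find one point $c$ for each pair. We may then take $c$ outside the interior of $P$, because two different chords cannot meet there. For horizontal edges at heights $y,y'$, the ends of a chord satisfy
\begin{equation}\label{eq:opp}
f_x(x,y)=f_x(x',y'),
\end{equation}
and vertical edges are analogous. For adjacent edges, move their common vertex to the origin. The ends $(x,0)$ and $(0,y)$ of a chord then satisfy $xy<0$ and
\begin{equation}\label{eq:adj}
xf_x(x,0)-f(x,0)=yf_y(0,y)-f(0,y).
\end{equation}
In both equations each side has nonzero derivative along the open edge, so the solutions form a connected analytic arc. Consequently, if finitely many points meet all the corresponding lines, then one point does. In case (a), the computation in Lemma~\ref{lem:quadric} provides such points.

In cases (b)--(d), the restrictions of $f$ to two opposite edges are both quadratic or both M\"obius. So \eqref{eq:opp} implies one of at most two affine relations between $x$ and $x'$. In case (e), it says that the ratio or the difference of $L(x,y)$ and $L(x',y')$ is constant, which is again an affine relation. An affine relation makes the lines concurrent.

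For adjacent edges in cases (b)--(d), normalize $f$ at the vertex. Then $f(x,0)=ax^2/(1-\mu x)$ with $a>0$, and the left side of \eqref{eq:adj} is $a/(1/x-\mu)^2$. The right side has the same form. So \eqref{eq:adj} implies one of two relations $c_1/x+c_2/y=c_0$, which says that the line passes through $[c_0:c_1:c_2]$.

In case (e), $f$ is $\varphi(L)$ plus a bilinear function, with $\varphi''>0$. Evaluate $L,L_x,L_y$ at the vertex and put $\chi(t)=t\varphi'(L+t)-\varphi(L+t)$. Then \eqref{eq:adj} reads $\chi(L_xx)=\chi(L_yy)$. The function $\chi$ is strictly monotone on each side of $0$, and the two arguments have the same sign because $L_xL_y<0$. So $L_xx=L_yy$, and the chords are parallel.
\end{proof}

\subsection{Boxes in higher dimension, and polygons}

We use the following facts about the equiaffine (Blaschke) geometry of hypersurfaces.
\begin{enumerate}
\item[(F1)] (Maschke--Pick--Berwald; see \cite{NS}.) Let $h$ be an analytic function of at least two variables, with nonsingular Hessian, on a connected open set. Its graph lies in a quadric if and only if the Pick cubic form vanishes identically. Equivalently, at each point the polynomial $D^2h(d,d)$ divides $D^3h(d,d,d)$.
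\item[(F2)] (See \cite{NS}.) On a locally strongly convex surface in $\RR^3$, the Pick form is trace-free for the affine metric. If the affine shape operator is everywhere scalar, the scalar is constant and the surface is called an affine sphere. The curvature of the metric is then this scalar plus the Pick invariant.
\item[(F3)] (Vrancken--Li--Simon \cite{VLS}.) A locally strongly convex affine sphere in $\RR^3$ whose metric has constant curvature is affinely equivalent to an open part of a quadric or of the surface $XYZ=1$.
\end{enumerate}

\begin{lemma}\label{lem:three}
Let $n=3$, and let $f$ be an admissible function that satisfies the conclusions of Lemmas~\ref{lem:opposite} and \ref{lem:adjacent} at every point. Then its graph lies in a quadric.
\end{lemma}
\begin{proof}
Normalize $f$ at a point $o$. For $\{i,j,k\}=\{1,2,3\}$, let $\psi_i\in(0,\pi)$ be the $H$-angle between $e_j$ and $e_k$ in $\Pi_i$. Since $\det H<0$,
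\begin{equation}\label{eq:gram}
1-\cos^2\psi_1-\cos^2\psi_2-\cos^2\psi_3+2\cos\psi_1\cos\psi_2\cos\psi_3<0.
\end{equation}
Orient $\Pi_1,\Pi_2,\Pi_3$ by $(e_2,e_3)$, $(e_3,e_1)$, $(e_1,e_2)$. The isometries of Lemma~\ref{lem:adjacent} preserve these orientations. Hence $\Theta_{31}\Theta_{23}\Theta_{12}$ is a symmetry of $\Gamma_1(o)$ that rotates the tangent plane by $-(\psi_1+\psi_2+\psi_3)$. It preserves $r$, so it has determinant one. The rotation is nontrivial, because the left side of \eqref{eq:gram} vanishes when the angles sum to $2\pi$.

Suppose that the Pick form of $\Gamma_1(o)$ is nonzero at the base point. A nonzero trace-free cubic form on a Euclidean plane has the form $\operatorname{Re}(b\zeta^3)$ in a complex coordinate $\zeta$. So the rotation has order three. Invariance under it forces the shape operator to be scalar and the gradient of the Pick invariant to vanish. The same argument applies at all nearby points of $\Gamma_1(o)$. By (F2) and (F3), $\Gamma_1(o)$ is part of the surface $XYZ=1$ in suitable affine coordinates.

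Next we locate the affine functions $p_2,p_3$ in these coordinates. Take $o'$ near $o$ with $o'_1=o_1$ and $p_3(o')=p_3(o)$. Define $o''$ by $p(o'')=(p_1(o),p_2(o'),p_3(o))$. Lemmas~\ref{lem:opposite} and \ref{lem:adjacent} give affine isomorphisms
\[ \Gamma_1(o)\to\Gamma_2(o)\to\Gamma_2(o'')\to\Gamma_1(o'')\to\Gamma_1(o'), \]
all of which preserve $p_3$. Varying $o'$, we get infinitely many affine automorphisms of $XYZ=1$ that preserve $p_3$. An affine automorphism multiplies $XYZ-1$ by a scalar, so it is a permutation of the coordinates composed with a diagonal map of determinant one. It follows that $p_3$ depends on only one of $X,Y,Z$. The same holds for $p_2$, with a different variable.

Therefore, up to scaling of the variables and of the matrix, the Hessian of $F_1$ is that of $1/(XY)$. In that Hessian, the square of the off-diagonal entry is a quarter of the product of the diagonal entries. The inverse matrix $H|_{\Pi_1}$ has the same property, so $|\cos\psi_1|=\frac12$. The three germs are affinely equivalent, so likewise $|\cos\psi_2|=|\cos\psi_3|=\frac12$. The left side of \eqref{eq:gram} is now $0$ or $\frac12$, a contradiction.

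So all the Pick forms vanish. By (F1) each $\Gamma_i(o)$ lies in a nondegenerate quadric, and by projective duality so does the graph of $f$ over $\{x_i=o_i\}$. By \eqref{eq:homothety}, parallel sections are homothetic. Thus the graph $z=f(x)$ locally satisfies an equation $\Phi_3(x,z)=0$, where $\Phi_3$ is analytic in $x_3$ and is a quadratic polynomial in $(x_1,x_2,z)$ whose quadratic part does not depend on $x_3$. There is a similar equation $\Phi_1=0$ for the index $1$.

For fixed $x_1$ and $x_3$, both $\Phi_1$ and $\Phi_3$ are nonzero polynomials of degree at most two in $(x_2,z)$ that vanish on the same strictly convex arc. So they are proportional. Their quadratic parts are nonzero and fixed, so the factor is constant. Hence all second derivatives of $\Phi_3$ are constant, except possibly the one in $x_1,x_3$. That one is constant too, by the symmetry of third derivatives. So $\Phi_3$ is a quadratic polynomial.
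\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Quadrics are radial by Lemma~\ref{lem:quadric}. Conversely, let $f$ be radial on every box, and let $h(p)$ be its local Legendre transform, so that $\nabla^2h=G$. Choose a set $I$ of three indices and fix $p_k$ for $k\notin I$. Let $f_I$ be the Legendre transform of the restriction of $h$ to this slice. Its inverse Hessian is a principal block of $G$, which has negative entries and signature $(2,1)$. So $f_I$ is admissible. Its functions $F_i$ are the restrictions of those of $f$. The maps in Lemmas~\ref{lem:opposite} and \ref{lem:adjacent} with indices in $I$ preserve $p_k$ for $k\notin I$, so they restrict as well. By Lemma~\ref{lem:three} and duality, the graph of $h$ over the slice lies in a quadric.

By (F1), for $d$ supported in $I$ we have
\[ D^3h(d,d,d)=\Big(\sum_i\frac{h_{iii}}{h_{ii}}\,d_i\Big)D^2h(d,d), \]
where the linear factor is identified by taking $d=e_i$. A cubic monomial involves at most three variables, so this identity holds for all $d$. By (F1), duality and analytic continuation, the graph of $f$ lies in a quadric.

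Finally we show that \eqref{eq:min} fails. Normalize $f$ at a point and let
\[ P=[0,\varepsilon]\times[-\varepsilon,0]^2\times[-\varepsilon,\varepsilon]^{n-3}. \]
For $0<\tau<1$ put $a=\tau e_2+(1-\tau)e_3$ and $P_\tau=\{x_1\geq0\geq a^\intercal x\}\cap[-\varepsilon,\varepsilon]^n$, so that $P\subset P_\tau$. By \eqref{eq:sign} and compactness, a single small $\varepsilon$ makes $f$ positive on every $P_\tau\setminus\{0\}$. Replacing the coordinate $x_2$ by $a^\intercal x$ keeps all entries of $G$ negative. So the construction in Lemma~\ref{lem:adjacent} gives, for small $s>0$, chords $[v,w]$ of $P_\tau$ with
\[ w=se_1,\qquad v=s\bar v+O(s^2),\qquad v_1=0,\qquad\bar v^\intercal H\bar v=e_1^\intercal He_1 . \]
The function $f$ is not convex along a chord, so all coordinates of $w-v$ are positive by \eqref{eq:sign}. Hence $\{v,w\}$ is a contact set in $P$, and the segment crosses the interior of $P$.

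If \eqref{eq:min} held, each line $vw$ would meet $\CC\setminus\{0\}$. So would the limit line, which is spanned by $d=e_1-\bar v$. Tangency gives $\nabla f(w)-\nabla f(v)\in\operatorname{span}(e_1,a)$, and so $Hd\in\operatorname{span}(e_1,a)$. Moreover $Hd$ is not a multiple of $e_1$, because $(e_1+\bar v)^\intercal Hd=0$ and $\bar v_1=0$. The limit line therefore determines $\tau$, and $\CC$ cannot be finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polygon}]
One direction is Lemma~\ref{lem:quadric}. For the other, fix $o$ and write $f_k(d)=D^kf(o)(d,\dots,d)$. Any two independent vectors with $f_2>0$ can serve as coordinate axes in which $f$ is admissible near $o$. The first identity of \eqref{eq:K} used only Lemma~\ref{lem:adjacent}, which holds for triangles. It says that
\[ K=\omega^2\omega_{xx}=\frac{4f_3^2-3f_2f_4}{9f_2^3} \]
has the same value in all these directions. Hence $4f_3^2=3f_2f_4+9Kf_2^3$ as polynomials in $d$. Since $f_2$ is a product of two distinct linear factors, it divides $f_3$. Now apply (F1).
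\end{proof}

\subsection{On rational envelopes}

We call $\vex f$ \emph{piecewise rational} on $P$ if there are finitely many rational functions such that, at each interior point, $\vex f$ agrees with one of them. This condition does not mention rays, but in the plane it forces them.

\begin{corollary}\label{cor:rational}
Let $n=2$ and $\det H<0$.
\begin{enumerate}
\item[(i)] If $f$ is admissible and $\vex f$ is piecewise rational on every box, then $f$ is of type \textup{(b)}, \textup{(c)} or \textup{(d)} in Theorem~\ref{thm:plane}, or is $bL^m$ as in \textup{(e)} with $m$ an integer. Conversely, an admissible function with one of these forms on a box has a piecewise rational envelope there.
\item[(ii)] The envelope is piecewise rational on every triangle if and only if, up to an affine change of variables, a nonzero factor and an affine summand, $f$ is one of
\[ xy,\qquad x/y,\qquad(x^2-1)/y. \]
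It is then piecewise rational on every polygon.
\end{enumerate}
\end{corollary}
\begin{proof}
We first show that piecewise rationality can replace radiality in Lemma~\ref{lem:flat}, for the one-parameter families $\ell_t$, $[v_t,w_t]$ of Lemmas~\ref{lem:opposite} and \ref{lem:adjacent}. In these families the $\ell_t$ are distinct and $v_t$ moves along its edge with nonzero speed. So, close to that edge, the chords foliate an open set. There $\vex f$ has gradient $p(t)$ along the chord $t$, because $dr=u^\intercal dp$ for all $u$ on the chord. On a smaller open set, $\vex f$ is a single rational function. Write its homogenization of degree one as $N/D$, with $N,D$ coprime forms in three variables.

For $t$ in an interval, $N-\ell_tD$ vanishes together with its gradient on part of the chord $t$, and hence on its whole projective line. At a common point of two of these lines, $(\ell_t-\ell_{t'})D$ vanishes together with its gradient. This forces $D=0$ at that point, and then $N=0$. Since $\{N=D=0\}$ is finite, finitely many points meet all these lines, and the proof of Lemma~\ref{lem:flat} applies. Moreover $f(v_t)=(N/D)(v_t)$ for all but finitely many such $t$, so $f$ is rational along the edge.

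(i) It follows that $f$ has one of the forms (a)--(e), and that it is rational along horizontal and vertical lines. In case (a) it would then be affine along them, which is impossible. In case (e) only integer powers remain. Conversely, if $f$ is rational then each $g_c$ is piecewise rational, and \eqref{eq:min} applies.

(ii) By the proof of Theorem~\ref{thm:polygon}, the graph lies in a quadric. Its equation has no term in $z^2$, for the same reason that excluded (a). So $f$ is a polynomial of degree at most two divided by an affine function. A constant denominator leads to $xy$. Otherwise we reduce to $q(x)/y$ with $\deg q\leq2$. Its Hessian determinant is $(2qq''-q'^2)/y^4$, so $q$ has positive discriminant. This leads to $x/y$ or $(x^2-1)/y$.

Conversely, let $f$ be one of these functions on a polygon. Then $\vex f$ is semialgebraic, so only finitely many affine functions agree with it on open sets. These account for the contact sets with two-dimensional convex hull. Every other interior point lies on a chord, or on a segment that ends at a vertex and whose ends form a contact set. By Lemma~\ref{lem:quadric}, $\vex f$ agrees there with one of finitely many functions $g_c$.
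\end{proof}

\section{Examples of radial and non-radial functions}

We begin with the function that led to our question. The remaining examples show how the results exclude a formula of the type \eqref{eq:min}.

\begin{example}\label{ex:full}
Let $R=xy/D$ with $D=x+y-xy$, and let $P=[l_x,u_x]\times[l_y,u_y]\subset(0,1)^2$. For $f=-R$,
\[ f_{xx}=\frac{2y^2(1-y)}{D^3},\qquad f_{yy}=\frac{2x^2(1-x)}{D^3},\qquad f_{xy}=-\frac{2xy}{D^3}, \]
and $\det H=-4x^2y^2/D^5$. So $f$ is admissible and of type (d).

Since $R_x=y^2/D^2$, equation \eqref{eq:opp} becomes $x(1/l_y-1)=x'(1/u_y-1)$. All these lines pass through $(0,l_yu_y)$. The vertical edges give $(l_xu_x,0)$.

At a vertex $(a,b)$, put $\bar a=\sqrt{1-a}$ and $\bar b=\sqrt{1-b}$. For the ends $(a+s,b)$ and $(a,b+t)$ with $st<0$, equation \eqref{eq:adj} becomes
\[ \frac{b\bar b\,s}{D(a,b)+\bar b^2s}=-\frac{a\bar a\,t}{D(a,b)+\bar a^2t}. \]
Take reciprocals and use $D(a,b)=1-\bar a^2\bar b^2$ and $a\bar b+b\bar a=(\bar a+\bar b)(1-\bar a\bar b)$. One finds that the lines pass through
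\[ c(a,b)=-\frac{ab}{\bar a+\bar b}\Big(\frac1{\bar b},\frac1{\bar a}\Big). \]
Hence, with $g_c$ formed from $R$, the concave envelope in the interior of $P$ is $\ave R=\max_{c\in\CC}g_c$, where
\[ \CC=\big\{(l_x,l_y),\ (u_x,u_y),\ (0,l_yu_y),\ (l_xu_x,0),\ c(l_x,u_y),\ c(u_x,l_y)\big\}. \]
On the boundary, $\ave R=R$. As $l_x,l_y\to0$, five of the six points tend to the origin, which is the point used in \cite{BMM,BMMR}.
\end{example}

\begin{example}
The monomial $f=x^my^k$ with $m,k>1$ is admissible on the positive quadrant, and
\[ A^{1/3}\kappa=\frac1{9f}\Big(1-\frac{2}{m(m-1)}\Big). \]
So \eqref{eq:K} requires $m=k$, and in that case $f$ is of type (e). For instance, $x^3y^3$ has a piecewise rational envelope on every box in the quadrant. In contrast, every open subset of the quadrant contains a box on which the envelope of $x^2y^3$ is not piecewise rational.
\end{example}

\begin{example}\label{ex:sign}
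The function $e^{xy}$ is admissible where $xy>0$ and where $-\frac12<xy<0$. In the first region it is of type (e). In the second, $\xi=3/(2y)$ and $\tilde\xi=3/(2x)$, so $Tf_{xy}<0$. This violates \eqref{eq:T}, which is invariant under reflections. Thus the same function is radial on all boxes of one region but not on all boxes of the other.
\end{example}

\begin{example}
Applying the series reduction to $n\geq3$ components gives
\[ R_n(x)=\Big(\sum_{i=1}^n\frac1{x_i}-(n-1)\Big)^{-1}. \]
The Hessian of $-R_n$ is $2R_n^2\big(\operatorname{diag}(x_i^{-3})-R_n\,qq^\intercal\big)$, with $q_i=x_i^{-2}$. Its principal minor on an index set $I$ has the sign of $1-R_n\sum_{i\in I}1/x_i$. So $-R_n$ is admissible on $(0,\frac1{n-1})^n$. Its reduced numerator has degree $n$, so its graph lies in no quadric. By Theorem~\ref{thm:high} it is not radial on all boxes: the concurrence of chords found in Example~\ref{ex:full} is special to two components.
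\end{example}

\end{document}
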